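\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}
\usepackage{fullpage}
\usepackage{hyperref}

\newcommand{\Code}{\mathcal{C}}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\Wtilde}{\widetilde{W}}
\newcommand{\mc}{\succeq_{\mathrm{mc}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\BEC}{\mathrm{BEC}}
\newcommand{\BSC}{\mathrm{BSC}}
\DeclareMathOperator{\EE}{\mathbb{E}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{pro}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}

\title{List Decoding from More Capable Channel Comparison\\
Without Sharp Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that a Binary Symmetric Channel (BSC) is more capable with
advantage $\eta$ than a Binary Erasure Channel (BEC). Kougang-Yombi and
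H\k{a}z{\l}a proved that transitive linear codes with conditional entropy
$o(n)$ on that BEC can be list decoded on that BSC, with lists of size
$2^{(\eta+\varepsilon)n}$ and vanishing error probability for every codeword.

This paper gives a short, self-contained proof of their theorem. The two
channels are compared through Gallager's function, one coordinate at a time,
and Markov's inequality completes the argument. No sharp threshold theorem
or concentration of measure is used. The proof applies to linear codes
without transitivity and, if the error probability is averaged over the
codewords, to nonlinear codes as well.
\end{abstract}

\section{Introduction}

The ``more capable'' ordering of K\"orner and Marton~\cite{KM77} compares
two channels by the mutual information they deliver on a common input.
Kougang-Yombi and H\k{a}z{\l}a~\cite{KH24} relaxed it by allowing an additive
loss. For channels $W,\Wtilde$ with the same input alphabet and $\eta\ge0$,
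they call $W$ \emph{more capable with advantage $\eta$} than $\Wtilde$,
in symbols $W+\eta\mc\Wtilde$, if
\begin{equation}
\label{eq:advantage}
I(P,W)+\eta\ge I(P,\Wtilde)\qquad\text{for every input distribution $P$.}
\end{equation}
Here $I(P,W)$ is the mutual information between an input with distribution
$P$ and the corresponding output of $W$. All logarithms are binary, and
$h$ is the binary entropy function.

We are concerned with the case where $W=\BSC_p$ is the Binary Symmetric
Channel with crossover probability $p$ and $\Wtilde=\BEC_q$ is the Binary
Erasure Channel with erasure probability $q$. For $q\le4p(1-p)$, an
inequality of Samorodnitsky~\cite{Sam16} gives~\eqref{eq:advantage} with
$\eta=h(p)-q$. The smallest advantage for general $p$ and $q$ is characterized
in~\cite{KH24}.

\subsection{List decoding}

The main theorem of~\cite{KH24} turns~\eqref{eq:advantage}, a statement about
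one bit, into a decoding guarantee for long codes. Our purpose is to give a
simpler proof of that theorem. Throughout, a code is a nonempty subset of
$\F^n$, the random variable $X$ is a uniformly chosen codeword, and
$Y_{\BSC}$ and $Y_{\BEC}$ are the words received when $X$ is sent through the
product channels $\BSC_p^n$ and $\BEC_q^n$.

\begin{thm}
\label{thm:main}
Fix $0<p<1/2$, $0<q<1$ and $\eta\ge0$ with $\BSC_p+\eta\mc\BEC_q$, and fix
$\varepsilon>0$. Consider codes $\Code_n\subseteq\F^n$, with block lengths
$n$ tending to infinity, for which $H(X|Y_{\BEC})=o(n)$. There are list
decoders $D:\F^n\to\Code_n^L$ with $L\le2^{(\eta+\varepsilon)n}$ and the
following properties.
\begin{enumerate}[1)]
\item The average error probability $\Pr[X\notin D(Y_{\BSC})]$ tends to $0$.
\item If the codes $\Code_n$ are linear, then
\[
\lim_{n\to\infty}\ \sup_{x\in\Code_n}\Pr[X\notin D(Y_{\BSC})\mid X=x]=0\;.
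\]
\end{enumerate}
\end{thm}

Theorem~1.2 in~\cite{KH24} is part~2) under the further assumption that the
codes have transitive permutation groups. Before that,
H\k{a}z{\l}a~\cite{Haz22} had obtained the conclusion of part~1) for codes
achieving capacity on $\BEC_q$, in the range $q<4p(1-p)$. That range excludes
the case $q=h(p)$ of equal capacities.

The only earlier proof of the theorem of Kougang-Yombi and H\k{a}z{\l}a that
we know is the original one, which has two stages. The first stage
tensorizes~\eqref{eq:advantage} and counts typical noise patterns. It yields a
decoder whose error probability is bounded away from~$1$. The second stage
drives the error probability to~$0$. For this, the MAP list decoder is
derandomized, its error event is shown to be monotone and transitive symmetric,
and a sharp threshold theorem based on the KKL theorem~\cite{KKL88} is
applied. That step changes $p$, so continuity of the optimal advantage in $p$
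has to be proved as well. A natural alternative for the second stage would be
concentration of measure, in the form of the blowing-up lemma~\cite{AGK76}
or of the concentration of the log-probability of the channel output
(see~\cite{PV14}). One would then still need an entropy comparison followed by
a separate inequality on the product space.

\subsection{Moments of the rank}

Our proof has no second stage. The \emph{rank} of the transmitted codeword is
the number of codewords that are at least as likely, given the received word.
Write $N_{\BSC}$ and $N_{\BEC}$ for the ranks on the two channels. We show
that~\eqref{eq:advantage} implies, for every code and every $0<\rho\le1$,
\[
\EE N_{\BSC}^{\rho}\le2^{(\eta\rho+c\rho^2)n}\,\EE N_{\BEC}^{\rho}\;,
\]
where $c$ depends only on $p$. Then we take $\rho=t/n$ with $t$ constant.
At this scale the term $c\rho^2n$ vanishes, and the assumption
$H(X|Y_{\BEC})=o(n)$ gives $\EE N_{\BEC}^\rho\to1$. By Markov's inequality,
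$N_{\BSC}$ exceeds $2^{(\eta+\varepsilon)n}$ with probability at most
$2^{-\varepsilon t}+o(1)$, and $t$ is arbitrary.

The tools are not new, although we prove everything that we need about them.
The function that controls the moments, and its derivative at $\rho=0$, come
from Gallager~\cite{Gal65}. The bound~\eqref{eq:arikan} on the moments of the
rank is the upper bound from Ar{\i}kan's work on guessing~\cite{Ari96}.
Letting a R\'enyi order approach~$1$ as $n$ grows is a familiar device, see,
e.g.,~\cite{TCR09}.

The works closest to ours in technique are by Hirche~\cite{Hir25}, who studies
R\'enyi versions of the more capable ordering, and by Hassani, Kudekar,
Mondelli and Urbanke~\cite{HKMU26}. The latter paper compares symmetric and
erasure channels through the same function, differently normalized, and the
coordinate replacement in our Proposition~\ref{pro:tensor} appears in its
Section~2.3. Its main inequality is for linear codes and compares $\BSC_p$,
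with no advantage, to the erasure probability $2\sqrt{p(1-p)}$, which is
larger than $h(p)$. What we add is the observation that the Shannon
information condition~\eqref{eq:advantage} already controls Gallager's
function accurately enough at $\rho=t/n$, and that
Theorem~\ref{thm:main} requires nothing more.

\paragraph{Organization}
Section~\ref{sec:definitions} introduces Gallager's function and shows that
comparisons made with it tensorize. Section~\ref{sec:bec-bsc} compares one use
of the BSC with one use of the BEC. Section~\ref{sec:list-decoding} contains
the proof of Theorem~\ref{thm:main}.

\section{Definitions and basic properties}
\label{sec:definitions}

All channels have finite alphabets. Given $0\le\rho\le1$, we always write
$s:=1/(1+\rho)$.

\begin{defn}
For a channel $W:\mathcal{X}\to\mathcal{Y}$ and weights
$a:\mathcal{X}\to[0,\infty)$, Gallager's function is
\[
G_\rho(a,W):=\sum_{y\in\mathcal{Y}}
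\Big(\sum_{x\in\mathcal{X}}a(x)W(y|x)^s\Big)^{1+\rho}\;.
\]
\end{defn}

We do not require the weights to sum to~$1$. This makes the passage to product
channels a matter of regrouping a sum.

\begin{pro}
\label{pro:tensor}
Let $W,\Wtilde$ have input alphabet $\mathcal{X}$, and let $0\le\rho\le1$ and
$K>0$. If $G_\rho(a,W)\le K\,G_\rho(a,\Wtilde)$ for all weights $a$ on
$\mathcal{X}$, then $G_\rho(a,W^n)\le K^n\,G_\rho(a,\Wtilde^n)$ for all weights
$a$ on $\mathcal{X}^n$.
\end{pro}
\begin{proof}
For any channel $U:\mathcal{X}'\to\mathcal{Y}'$ and any weights $a$ on
$\mathcal{X}\times\mathcal{X}'$, the definition gives
\[
G_\rho(a,W\times U)=\sum_{y'\in\mathcal{Y}'}G_\rho(a_{y'},W)\;,
\qquad\text{where }
a_{y'}(x):=\sum_{x'\in\mathcal{X}'}a(x,x')U(y'|x')^s\;.
\]
The weights $a_{y'}$ do not depend on $W$, so
$G_\rho(a,W\times U)\le K\,G_\rho(a,\Wtilde\times U)$. Use this to replace $W$
by $\Wtilde$ in each of the $n$ coordinates in turn, taking for $U$ the product
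of the channels in the other coordinates.
\end{proof}

\section{Comparison of the $\BEC_q$ and the $\BSC_p$}
\label{sec:bec-bsc}

The assumption~\eqref{eq:advantage} enters only through the following lemma
about a single bit.

\begin{lem}
\label{lem:bit}
Let $0<p<1/2$, $0<q<1$ and $\BSC_p+\eta\mc\BEC_q$. There is a constant
$c=c(p)\ge0$ such that, for all $0\le\rho\le1$ and all weights $a$ on $\F$,
\[
G_\rho(a,\BSC_p)\le2^{\eta\rho+c\rho^2}\,G_\rho(a,\BEC_q)\;.
\]
\end{lem}
\begin{proof}
Both sides are homogeneous of degree $1+\rho$ in $a$, so we may assume that
$a=(1-r,r)$ is a probability distribution. For the erasure channel, the
weighted AM--GM inequality, with weights $q$, $(1-q)(1-r)$ and $(1-q)r$, gives
\begin{equation}
\label{eq:bec}
G_\rho(a,\BEC_q)=q+(1-q)\big((1-r)^{1+\rho}+r^{1+\rho}\big)
\ge2^{-\rho(1-q)h(r)}=2^{-\rho I(a,\BEC_q)}\;.
\end{equation}

Now let $W=\BSC_p$ and $g(r,\rho):=\log G_\rho(a,W)$. On the square
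$[0,1]^2$, each inner sum in the definition of $G_\rho(a,W)$ is at least $p$.
Hence $g$ is smooth in a neighborhood of the square, and
$c:=\frac12\max_{[0,1]^2}|\partial_\rho^2g|$ is finite. Writing
$Q(y):=\sum_xa(x)W(y|x)$ for the output distribution, we have $g(r,0)=0$ and
\[
\partial_\rho g(r,0)=\sum_yQ(y)\log Q(y)-\sum_{x,y}a(x)W(y|x)\log W(y|x)
=-I(a,W)\;.
\]
By Taylor's theorem, then~\eqref{eq:advantage}, and then~\eqref{eq:bec},
\[
G_\rho(a,\BSC_p)\le2^{-\rho I(a,\BSC_p)+c\rho^2}
\le2^{\eta\rho+c\rho^2}\,2^{-\rho I(a,\BEC_q)}
\le2^{\eta\rho+c\rho^2}\,G_\rho(a,\BEC_q)\;.\qedhere
\]
\end{proof}

\section{List decoding}
\label{sec:list-decoding}

Fix a code $\Code\subseteq\F^n$. For a channel $W$ with input alphabet $\F^n$,
the rank of $x\in\Code$ given the output $y$ is
\[
N_W(x,y):=\big|\{x'\in\Code:W(y|x')\ge W(y|x)\}\big|\;.
\]
The random variables from the introduction are
$N_{\BSC}:=N_{\BSC_p^n}(X,Y_{\BSC})$ and $N_{\BEC}:=N_{\BEC_q^n}(X,Y_{\BEC})$.

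On the erasure channel, the codewords that agree with the unerased bits all
have the same positive likelihood, and the other codewords have likelihood
zero. Therefore, $N_{\BEC}$ is the number of codewords that agree with
$Y_{\BEC}$. Conditioned on $Y_{\BEC}$, the word $X$ is uniform among them, so
\begin{equation}
\label{eq:entropy}
\EE\log N_{\BEC}=H(X|Y_{\BEC})\;.
\end{equation}

\begin{thm}
\label{thm:moments}
Let $p,q,\eta$ and $c$ be as in Lemma~\ref{lem:bit}. For every code
$\Code\subseteq\F^n$ and every $0<\rho\le1$,
\[
\EE N_{\BSC}^{\rho}\le2^{(\eta\rho+c\rho^2)n}\,\EE N_{\BEC}^{\rho}\;.
\]
\end{thm}

We first deduce the list decoding bound, and prove
Theorem~\ref{thm:moments} afterwards.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\Code=\Code_n$ and $W=\BSC_p^n$, and put
\[
L:=\big\lfloor2^{(\eta+\varepsilon)n}\big\rfloor\;,\qquad
D(y):=\{x\in\Code_n:N_W(x,y)\le L\}\;.
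\]
If $D(y)$ is nonempty, the rank of its least likely element counts every
element of $D(y)$. Hence $|D(y)|\le L$. (Padding the list to exactly $L$ entries
can only decrease the error probabilities.) The decoder fails precisely when
$N_{\BSC}>2^{(\eta+\varepsilon)n}$.

Fix $t>0$, let $n\ge t$ and set $\rho:=t/n$. The random variable
$u:=\frac1n\log N_{\BEC}$ lies in $[0,1]$, so by convexity
$N_{\BEC}^\rho=2^{tu}\le1+2^tu$. Markov's inequality,
Theorem~\ref{thm:moments} and~\eqref{eq:entropy} now give
\[
\Pr[X\notin D(Y_{\BSC})]
\le2^{-(\eta+\varepsilon)t}\,\EE N_{\BSC}^{\rho}
\le2^{-\varepsilon t+ct^2/n}\Big(1+2^t\,\frac{H(X|Y_{\BEC})}{n}\Big)\;.
\]
As $n\to\infty$, the right-hand side tends to $2^{-\varepsilon t}$. Since $t$
is arbitrary and $D$ does not depend on it, part~1) follows.

Suppose that $\Code_n$ is linear, and let $x\in\Code_n$. The likelihood
$W(y|x')$ depends only on $x'+y$, and $x'\mapsto x'+x$ permutes $\Code_n$.
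Thus $N_W(x,x+z)=N_W(0,z)$ for every noise pattern $z$. All codewords
therefore have the same error probability, and part~2) follows from part~1).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:moments}}

Let $W$ be either $\BSC_p^n$ or $\BEC_q^n$, and let $Y$ be its output on the
input $X$. For $x\in\Code$ and $y$ with $W(y|x)>0$, the definition of the rank
gives
\begin{equation}
\label{eq:rank}
N_W(x,y)\,W(y|x)^s\le\sum_{x'\in\Code}W(y|x')^s\;.
\end{equation}
Let $\one_{\Code}$ be the indicator function of the code. Since $s+s\rho=1$,
\begin{align}
|\Code|\,\EE N_W(X,Y)^\rho
&=\sum_y\sum_{x\in\Code}W(y|x)^s\big(N_W(x,y)\,W(y|x)^s\big)^\rho\nonumber\\
&\le\sum_y\Big(\sum_{x\in\Code}W(y|x)^s\Big)^{1+\rho}
=G_\rho(\one_{\Code},W)\;.
\label{eq:arikan}
\end{align}
For $W=\BEC_q^n$, the nonzero terms on the right of~\eqref{eq:rank} are all
equal, so~\eqref{eq:rank} and~\eqref{eq:arikan} hold with equality. Combining
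this with Lemma~\ref{lem:bit} and Proposition~\ref{pro:tensor},
\[
|\Code|\,\EE N_{\BSC}^\rho
\le G_\rho(\one_{\Code},\BSC_p^n)
\le2^{(\eta\rho+c\rho^2)n}\,G_\rho(\one_{\Code},\BEC_q^n)
=2^{(\eta\rho+c\rho^2)n}\,|\Code|\,\EE N_{\BEC}^\rho\;.
\]
Dividing by $|\Code|$ completes the proof.\qed

\end{document}
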